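\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}

\begin{document}
\title{A Simple Randomized Group Testing Algorithm\\ to Count the Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bshouty et al.\ proved that the number $d$ of defective items can be determined,
with error probability $\delta$, by $d\log(d/\delta)+O(d+\log d\log(1/\delta))$
adaptive group tests. We give a short self-contained proof of the stronger bound
$d\log(d/\delta)+12d$. It uses only binary search and the union bound. We also
derive their lower bounds from a single entropy inequality.
\end{abstract}

\section{Introduction}

Consider $n$ items, of which an unknown subset $I$ is {\it defective}. A
{\it group test} takes a set of items and reveals only whether that set meets $I$.
The model goes back to Dorfman's work on pooled blood samples~\cite{D43}; its
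history and applications are surveyed in~\cite{AJS19,DH00}.

Sometimes only the number $d=|I|$ is wanted, as when one measures the infection
rate of an insect population~\cite{T62,WHB80}. If the algorithm is {\it adaptive},
meaning that it sees each answer before it chooses the next test, and if it may
err with small probability, then $d$ can be found with a number of tests that does
not depend on~$n$.

In this paper we give a simpler proof of the best known bound of this kind, due to
Bshouty et al.~\cite{BHB20}, and remove one of its additive terms. We also
simplify the lower bounds that accompany it.

\subsection{Previous and New Results}

An algorithm that never errs needs $\Omega(d\log(n/d))$ queries~\cite{BBH18}.
Cheng~\cite{C11} gave a Monte Carlo algorithm with $(4c+o(1))d\log d$ queries and
error probability $1/d^{c-1}$, for any constant $c>1$. The main theorem of
Bshouty et al.~\cite[Theorem~3]{BHB20} is that error probability $\delta$ can be
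achieved with
\begin{equation}\label{old}
d\log\frac{d}{\delta}+O\left(d+\log d\log\frac1\delta\right)
\end{equation}
queries in the worst case. Their proof has three parts. A randomized procedure,
with its own error and cost analysis, finds an estimate $d\le D\le 8d$. A random
partition into $D^2/\delta$ sets then separates the defectives. Finally, the sets
that contain a defective are found by a competitive group testing algorithm,
whose analysis is quoted from~\cite{CDX14,CDZ15,ST05} and is the source of the
leading constant~$1$. We know of no other proof of~(\ref{old}).

We prove the worst-case bound $d\log(d/\delta)+12d$ (Theorem~\ref{upper}) without
an estimation procedure and without a competitive algorithm. We find positive
cells of a random partition by binary search, refine the partition whenever their
number doubles, and stop when there are no more. The point is that the partition
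need only be fine enough for the number $c$ of cells {\it already found}: among
about $c^2/\delta$ cells, $d>c$ defectives are unlikely to occupy exactly $c$,
however large $d$ is. Thus the running count does the work of the estimate. It
also tells us at what scale to start each binary search, which gives the leading
constant~$1$. The whole proof is Lemma~\ref{balls} and Section~\ref{secupper}.

Bshouty et al.\ also prove three lower bounds~\cite[Theorems 1, 2 and~4]{BHB20}.
The first is $d\log(1/(2d\delta))-1$, for $\delta\ge 1/(2(n-d+1))$. The second
approaches $d\log(1/(2\delta))$ for large $n$ and is obtained by running the
algorithm on several randomly permuted copies of the input. The third is an
asymptotic version of the first for the expected number of queries. We replace
the three arguments by one (Theorem~\ref{lower}). For $n\ge d/\delta$ our upper
and lower bounds differ by at most $d\log d+14d$, a quantity that does not depend
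on $\delta$. We do not close this gap.

Several of the ingredients are borrowed. Counting the positive parts of a random
partition into about $d^2/\delta$ sets is the idea of~\cite{BHB20}, whose
estimation procedure also doubles a guess for $d$. Splitting positive sets at
random appears in~\cite{C11}. Testing a block and extracting one defective from
it by binary search is Hwang's method~\cite{H72}, and reading more bits of a fixed
hash value as a table grows is familiar from extendible hashing~\cite{FNPS79}. In
the lower bound, the comparison of $I$ with $I\cup\{i\}$ comes
from~\cite{BBH18,BHB20}. Bounding the number of inputs with given answers by a
binomial coefficient is done in~\cite{BBH18} for algorithms that never err, and
the set $U$ used below is the standard set of possible defectives~\cite{AJS19}.

\section{Definitions and Preliminary Results}

This section fixes the model and records two elementary facts.

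\subsection{Notations and Definitions}

The items are $[n]=\{1,\ldots,n\}$, the defective set is $I\subseteq[n]$, and
$d=|I|$. A {\it query} is a set $Q\subseteq[n]$. Its answer is $1$
({\it positive}) if $Q\cap I\ne\emptyset$ and $0$ ({\it negative}) otherwise.
Logarithms are to base $2$, and $H$ denotes Shannon entropy.

\subsection{Types of Algorithms}

All algorithms are adaptive and randomized, and become deterministic once their
random seed $r$ is fixed. A {\it Monte Carlo algorithm with error $\delta$}
outputs $|I|$ with probability at least $1-\delta$, for every $I$. Our upper bound
holds for every seed, and the algorithm is told nothing about $d$. Our lower bound
holds for the expected number of queries, and hence also for the worst case.

\subsection{Preliminary Results}

The first lemma is the only probability estimate in the upper bound.

\begin{lemma}\label{balls}
Throw $d$ balls independently and uniformly into $N$ bins, and let $0\le c<d$.
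The probability that exactly $c$ bins are occupied is at most
$\left(c(c+1)/N\right)^{d-c}$.
\end{lemma}
\begin{proof}
If exactly $c$ bins are occupied, then there are $c$ balls whose bins receive all
the other balls. This has probability at most $\binom dc(c/N)^{d-c}$, and
$\binom dc=\prod_{j=1}^{d-c}\frac{c+j}{j}\le(c+1)^{d-c}$.\qed
\end{proof}

The second is Shannon's bound for prefix codes. It is used only in the lower
bound.

\begin{lemma}\label{shannon}{\rm\cite[Theorem 5.3.1]{CT06}}
If a random binary string $s$ takes values in a finite set in which no string is a
prefix of another, then its expected length is at least $H(s)$.
\end{lemma}

\section{Lower Bounds}

An algorithm that counts correctly must put almost every non-defective item into
some negative query. Doing so reveals a lot of information about $I$, and each
answer carries at most one bit.

\begin{theorem}\label{lower}
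Let $1\le d<n$ and $0<\delta\le1/2$. Suppose that an algorithm $A$ outputs $|I|$
with probability at least $1-\delta$ whenever $|I|\in\{d,d+1\}$. Then for some $I$
of size $d$ the expected number of queries of $A$ is at least
$$L:=\sum_{j=1}^d\log\frac{n-d+j}{2\delta(n-d)+j}\ \ge\ d\log\frac1{2\delta+d/n}.$$
In particular, it is at least $d\log(1/(3\delta))$ when $n\ge d/\delta$.
\end{theorem}
\begin{proof}
Run $A$ on a uniformly random set $I$ of size $d$. We may assume that it halts
with probability $1$. Let $s$ be the string of answers, let $U\supseteq I$ be the
set of items that lie in no negative query, and let $Z=|U\setminus I|$.

If $i\in U\setminus I$ then, with the same seed, $A$ runs identically on $I$ and
on $I\cup\{i\}$, so it errs on one of them. For fixed $I$ and $i\notin I$ this has
probability at most $2\delta$. Hence $\E[Z]\le2\delta(n-d)$.

Now fix the seed. Then $s$ is a function of $I$, and no value of $s$ is a prefix
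of another. Moreover $s$ determines $U$, and so leaves at most $\binom{d+Z}{d}$
possibilities for $I$. By Lemma~\ref{shannon},
$$\E_I|s|\ge H(s)=H(I)-H(I\mid s)
\ge\E_I\log\frac{\binom nd}{\binom{d+Z}d}
=\sum_{j=1}^d\E_I\log\frac{n-d+j}{Z+j}.$$
Each logarithm on the right is convex and decreasing in $Z$. Averaging over the
seed and applying Jensen's inequality therefore gives $\E|s|\ge L$. The bound on
$L$ follows from
\begin{equation}\label{xj}
x_j:=\frac{2\delta(n-d)+j}{n-d+j}
=2\delta+\frac{(1-2\delta)j}{n-d+j}\le2\delta+(1-2\delta)\frac dn,
\end{equation}
which holds for $1\le j\le d$.\qed
\end{proof}

The Appendix checks that $L$ is at least as large as the lower bounds
of~\cite{BHB20}.

\section{Upper Bound}\label{secupper}

Our main result is the following.

\begin{theorem}\label{upper}
For every $0<\delta<1$ there is a Monte Carlo adaptive algorithm with error
$\delta$ that always asks at most
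$$d\log\frac d\delta+12d=(1+o(1))\,d\log\frac d\delta$$
queries when there are $d\ge1$ defective items, and one query when there are none.
\end{theorem}

Give every item an independent uniform {\it label} in $[0,1)$. This is the only
random choice. To {\it query} a set $S\subseteq[0,1)$ means to query the items
whose labels lie in $S$, so $S$ is positive if it contains the label of a
defective item.

Let $M$ be the power of two with $2/\delta\le M<4/\delta$. For $k=1,2,4,\ldots$,
cut $[0,1)$ into $k$ equal half-open intervals, the {\it $k$-blocks}, and also
into $Mk^2$ equal half-open intervals, the {\it $k$-cells}.

Suppose that $B$ is an interval and $B\setminus R$ is positive. To {\it halve $B$
outside $R$}, query $B_0\setminus R$, where $B_0$ is the left half of $B$. Keep
$B_0$ if the answer is $1$, and keep the right half otherwise. This costs one
query, and the half $B'$ that is kept again has $B'\setminus R$ positive. A
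$k$-block becomes a $k$-cell after $\log(Mk)$ halvings, and a $k$-cell becomes a
$2k$-cell after two.

The algorithm appears in Figure~\ref{alg}. It maintains a family $F$ of cells,
whose union we denote by $\bigcup F$. We call an iteration of the outer loop
{\it round $k$}.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=\kill
\>\underline{{\bf Count}$(n,\delta)$}\\[2pt]
1)\> Choose the labels and set $F\gets\emptyset$.\\
2)\> For $k=1,2,4,\ldots$\\
3)\>\> For each $k$-block $B$\\
4)\>\>\> While $|F|<k$ and the query $B\setminus\bigcup F$ is positive\\
5)\>\>\>\> Starting from $B$, halve $\log(Mk)$ times outside $\bigcup F$,\\
  \>\>\>\> and add the resulting $k$-cell to $F$.\\
6)\>\> If $|F|<k$, output $|F|$ and halt.\\
7)\>\> Replace each cell of $F$ by the result of halving it twice\\
  \>\> (outside $\emptyset$).
\end{tabbing}
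\end{minipage}}
\end{center}
\caption{Counting the defective items.}
\label{alg}
\end{figure}

\begin{proof}[of Theorem~\ref{upper}]
If $d=0$, the algorithm asks one query and outputs $0$. Let $d\ge1$.

In lines 3--6 of round $k$, the family $F$ consists of at most $k$ distinct
positive $k$-cells. Indeed, line 5 finds a positive cell that is not yet in $F$,
and line 7 replaces each $k$-cell by a positive $2k$-cell inside it. So $|F|$
never decreases and never exceeds $d$. A round $k$ that does not halt ends with
$|F|=k$. Hence the algorithm halts, in some round $K\le2d$, and if $c\le d$ is its
output then $K=k(c)$, where $k(c)$ denotes the least power of two greater
than~$c$.

\medskip\noindent{\it Error probability.}
Throughout round $K$ we have $|F|<K$, so the While loop of every block ends with a
negative answer. At the end, therefore, $F$ contains all the positive $K$-cells.
Thus the output can be $c$ only if exactly $c$ of the $k(c)$-cells are positive.
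For a fixed $c<d$, this is an event about $d$ independent labels and a fixed
partition into $Mk(c)^2\ge Mc(c+1)$ equal cells. By Lemma~\ref{balls},
$$\Pr[\mbox{the output is not }d]\le\sum_{c=0}^{d-1}M^{-(d-c)}\le\frac2M\le\delta.$$

\medskip\noindent{\it Number of queries.}
Each positive answer in line 4 increases $|F|$, so there are at most $d$ of them.
Together with the search in line 5 that follows it, each costs at most
$1+\log(MK)\le\log(d/\delta)+4$ queries. Line 4 gets at most one negative answer
per block, which is at most $1+2+\cdots+K<2K$ in all. Line 7 asks $2k$ queries in
each round $k<K$, which is fewer than $2K$ in all. Since $K\le2d$, the total is at
most
$$d\left(\log\frac d\delta+4\right)+4K\le d\log\frac d\delta+12d.$$
This proves the theorem.\qed
\end{proof}

Real labels are only a convenience. Since $K\le2n$, the algorithm reads at most
the first $\log(4Mn^2)$ bits of each label, and it runs in time polynomial in $n$
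and $\log(1/\delta)$.

\section{Appendix}

We put Theorem~\ref{lower} into the forms used in~\cite{BHB20}. Items 1 and 2
below give their Theorem~1, and item 3 is the bound of their Theorem~2. Since $L$
bounds the expected number of queries, items 1 and 2 also give their Theorem~4:
the first is $(1-o(1))d\log(1/\delta)$ when $\delta=1/d^{\omega(1)}$, and the
second is $(1-o(1))d\log n$ when $n=d^{\omega(1)}$.

\begin{corollary}
The quantity $L$ of Theorem~\ref{lower} satisfies the following.
\begin{enumerate}
\item If $\delta\ge1/(2(n-d+1))$, then $L\ge d\log\frac1{2d\delta}-1$.
\item If $\delta\le1/(2(n-d+1))$, then $L\ge d\log\frac nd-\log(d+1)$.
\item $L\ge\theta d\log\frac1{2\delta}$, where
$\theta=1-\frac{\log d+\log(1/\delta)+1}{\log n+\log(1/\delta)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $L=-\log\prod_{j=1}^dx_j$, with $x_j\le1$ as in~(\ref{xj}).

For item 1, $x_j\le2\delta+j/(n-d+1)\le2\delta(j+1)$. Hence
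$\prod_jx_j\le(2\delta)^d(d+1)!\le2(2d\delta)^d$.

For item 2, $x_j\le(j+1)/(n-d+j)$. Hence
$\prod_jx_j\le(d+1)/\binom nd\le(d+1)(d/n)^d$.

For item 3, note that $\theta<1$, and that we may assume $\theta>0$ because
$L\ge0$. Put $y=2\delta\le1$. The definition of $\theta$ says that
$(2n/y)^\theta=n/(2d)$. It follows that $(2n)^\theta\le n/2$, so
$(2n)^{1-\theta}\ge4>e$ and
$(2n)^\theta\ge e^{\theta/(1-\theta)}\ge1/(1-\theta)$. Therefore
$$\frac dn\,y^{-\theta}=\frac1{2(2n)^\theta}\le1-\theta.$$
By (\ref{xj}) and the weighted AM--GM inequality
$y^{1-\theta}\le\theta+(1-\theta)y$,
$$x_jy^{-\theta}\le y^{1-\theta}+(1-y)(1-\theta)\le1.$$
Hence $\prod_jx_j\le(2\delta)^{\theta d}$.\qed
\end{proof}

\end{document}
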